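\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{\bf\large Laplace Transform Tests of Fit for the Exponential and Gamma Distributions: The Exact Limit Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the eigenvalue problems for the classical Laplace transform tests of exponentiality of Baringhaus and Henze (1991) and Henze (1993), for every value of the tuning parameter. We do the same for their analogues for gamma distributions with any given shape parameter and unknown rate parameter. All of these problems reduce to one confluent Heun equation. For Henze's statistic the eigenfunctions are spheroidal wave functions, the eigenvalues have a closed form in terms of the characteristic exponents, and the Laplace transform of the limiting null distribution is given by a third Painlev\'e transcendent. We obtain elementary formulas for the eigenvalues with relative error tending to zero, characterize the weight functions that admit a commuting differential operator, and identify the alternatives against which Henze's test is locally optimal. We also prove the two conjectures of Hadjicosta and Richards on the location of the eigenvalues of their Hankel transform test.
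\end{abstract}

\tableofcontents

\section{Introduction}

Weighted $L^2$-distances between empirical and theoretical integral transforms are among the standard tools for testing fit. Under the null hypothesis, such a statistic converges in distribution to $\sum_{k\ge1}\delta_kN_k^2$, where the $N_k$ are independent standard normal variables and $\delta_1\ge\delta_2\ge\cdots$ are the eigenvalues of a covariance operator. Critical values, local power, and Bahadur efficiency all depend on the spectral decomposition of that operator, and the decomposition is seldom known.

For the exponential distributions, the prototypes are the statistics
\begin{align}
B_n&=n\int_0^\infty\big[(1+t)\psi_n'(t)+\psi_n(t)\big]^2e^{-at}\dd t,\label{BH}\\
H_n&=n\int_0^\infty\Big[\psi_n(t)-\frac1{1+t}\Big]^2e^{-at}\dd t,\label{He}
\end{align}
of Baringhaus and Henze \cite{BH} and Henze \cite{Henze}. Here $a>0$, and $\psi_n$ is the empirical Laplace transform of the observations divided by their mean. These tests serve as benchmarks in comparative studies \cite{CMO,HM05}, yet, to our knowledge, their eigenvalues have not been determined for any value of $a$. Efficiency calculations have relied on discretization \cite{CMO}; a general numerical method is given in \cite{EJM}.

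The transform tests with analytic kernels whose spectra are known rest on classical bilinear generating functions. The Hille--Hardy formula underlies the Hankel transform tests of Baringhaus and Taherizadeh \cite{BT} and of Hadjicosta and Richards \cite{HR}. Mehler's formula underlies the recent solution of the problem for the BHEP tests of normality \cite{EEHOR,GPT}. As is remarked in \cite[Section 3.1]{HR}, the need to calculate explicitly severely restricts the choice of transform and weight.

In this paper, we solve the problem for (\ref{BH}), (\ref{He}), and their analogues for the gamma distributions. We start from a feature of the covariance function in \cite{HR}: it is essentially a power series in $st$, from which centering and estimation of the rate remove the first two terms. The Laplace transform has the same feature in the variable $t/(1+t)$. No classical bilinear formula is available, but the Gram matrix of the terms of the series commutes with an explicit Jacobi matrix. For Henze's statistic, unlike what is found in \cite{BT,EEHOR,HR}, estimation of the parameter does not even lead to a secular equation. It merely raises the order of a spheroidal equation from $0$ to $4$, and we obtain
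$$
H_n\xrightarrow{\ d\ }\pi e^{a/2}\sum_{k=0}^\infty\frac{N_k^2}{\cosh\pi\tau_k},
$$
where $-\frac12+\mi\tau_k$ is the characteristic exponent of that equation at its $k$th eigenvalue.

Section \ref{sec2} contains the analysis of a three-parameter family of hypergeometric kernels. In Section \ref{sec3} we deduce the spectra of the tests (Theorem \ref{main}), the exact asymptotic behavior of the eigenvalues (Theorem \ref{decay}), and the Painlev\'e representation of Henze's limit law (Theorem \ref{painleve}). There we also determine which weights admit a commuting operator, and we prove the non-coincidence and strict interlacing conjectures of \cite{HR}. Sections \ref{sec4} and \ref{sec5} treat contiguous alternatives and efficiency.

Several of our tools have a long history outside statistics. Integral equations for Heun functions go back to Lambe and Ward \cite{LW} and Erd\'elyi \cite{Erd}, and expansions in powers of $t/(1+t)$ to Jaff\'e \cite{Jaffe}. Commuting differential operators were used by Slepian and Pollak \cite{SP} for the Fourier transform, by Bertero and Gr\"unbaum \cite{BG} for the Laplace transform, and by Yafaev \cite{Yaf} for Hankel operators. The operators (\ref{C}) below occur in the work of McCoy, Tracy, and Wu \cite{MTW} and of Widom \cite{Widom} on the third Painlev\'e equation. Fran\c{c}ois and Grassi \cite{FG} relate a kindred operator to the modified Mathieu equation. We know of no earlier link between these subjects and the statistics (\ref{BH}) and (\ref{He}), and we prove directly what we need from them.

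\section{Heun Functions and Hypergeometric Kernels}\label{sec2}

\subsection{Preliminary notation and results}

Our notation for special functions is that of \cite{NIST}. Throughout, $a>0$ is fixed and
$$
u=u(t)=\frac{t}{1+t}.
$$
For $\alpha>0$, let $P_0$ be the $Gamma(\alpha,1)$ distribution. The normalized Laguerre polynomials $\cL_j=(j!/(\alpha)_j)^{1/2}L_j^{(\alpha-1)}$ form an orthonormal basis of $L^2(P_0)$, and their generating function \cite[(18.12.13)]{NIST} can be written as
\begin{equation}\label{gen}
e^{-tx}=(1+t)^{-\alpha}\sum_{j=0}^\infty\Big(\frac{(\alpha)_j}{j!}\Big)^{1/2}u^j\cL_j(x),\qquad t\ge0.
\end{equation}

The effect of estimation will be handled by a standard identity.

\begin{lemma}\label{detlemma}
Let $G$ be a positive trace-class operator with orthonormal eigenbasis $\{\xi^{(k)}\}$ and eigenvalues $\lambda_k$. Let $\iota_0,\iota_1$ be orthonormal vectors such that $\langle\iota_0,\xi^{(k)}\rangle^2=\omega_k$ and $\langle\iota_1,\xi^{(k)}\rangle=x_k\langle\iota_0,\xi^{(k)}\rangle$. For $m=1,2$, let $\Pi_m$ be the orthogonal projection onto the span of $\iota_0,\dots,\iota_{m-1}$, and set $G_m=(I-\Pi_m)G(I-\Pi_m)$. Then
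\begin{align}
\det(I-zG_1)&=\prod_k(1-z\lambda_k)\cdot\sum_k\frac{\omega_k}{1-z\lambda_k},\label{D1}\\
\det(I-zG_2)&=\prod_k(1-z\lambda_k)\cdot\sum_{j<k}\frac{\omega_j\omega_k(x_j-x_k)^2}{(1-z\lambda_j)(1-z\lambda_k)},\label{D2}
\end{align}
the singularities on the right being removable.
\end{lemma}

\begin{proof}
We have $\det(I-zG_m)=\det(I-zG(I-\Pi_m))$ and
$$
I-zG(I-\Pi_m)=(I-zG)\big[I-\Pi_m+(I-zG)^{-1}\Pi_m\big].
$$
The last factor is block triangular, and its determinant is that of the $m\times m$ matrix with entries $\langle(I-zG)^{-1}\iota_i,\iota_j\rangle$. It remains to expand these entries in the eigenbasis.
\end{proof}

\subsection{The confluent Heun equation and a Jacobi matrix}

For parameters $p,q,c>0$, define on $(0,\infty)$
$$
w(t)=t^{c-1}(1+t)^{p-q}e^{-at},\qquad
e_j(t)=\Big(\frac{(p)_j(q)_j}{(c)_j\,j!}\Big)^{1/2}\frac{u^j}{(1+t)^p},\quad j\ge0,
$$
and the differential operator
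\begin{align*}
\cD f&=-w^{-1}\big(t(1+t)wf'\big)'+p(at-c)f\\
&=-t(1+t)f''-\big[c+(c+p-q+1)t-at(1+t)\big]f'+p(at-c)f.
\end{align*}
The equation $\cD f=\chi f$ is the confluent Heun equation, with regular singular points $0$ and $-1$. We denote by $f(t;\chi)$ its unique solution that is analytic at $0$ with value $1$ there. Further, set
\begin{equation}\label{jac}
\begin{aligned}
b_j&=j(2j+a+p+q+c-1),\\
\beta_j&=\big[j(j+p-1)(j+q-1)(j+c-1)\big]^{1/2}.
\end{aligned}
\end{equation}

\begin{lemma}\label{three}
For $j\ge0$, \ $\cD e_j=-\beta_je_{j-1}+b_je_j-\beta_{j+1}e_{j+1}$.
\end{lemma}

\begin{proof}
Since $t(1+t)e_j'=(j-pt)e_j$,
$$
\frac{\cD e_j}{e_j}=p-(j-pt)\Big[\frac{j+c-1}{t}-\frac{j+q}{1+t}-a\Big]+p(at-c).
$$
Substituting $(j-pt)/t=j/u-j-p$ and $(j-pt)/(1+t)=j-(j+p)u$, we find that this equals $-j(j+c-1)u^{-1}+b_j-(j+p)(j+q)u$. Inserting the normalizing constants of $e_{j\pm1}$ gives the result.
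\end{proof}

Let $J$ be the Jacobi matrix $(J\xi)_j=-\beta_j\xi_{j-1}+b_j\xi_j-\beta_{j+1}\xi_{j+1}$, acting in $\ell^2=\ell^2(\mathbb N_0)$. It will be important that \emph{$J$ is unchanged by permutations of $(p,q,c)$}.

\begin{lemma}\label{Jlemma}
$J$ is essentially self-adjoint on the finitely supported sequences. Its spectrum consists of simple eigenvalues $\chi_0<\chi_1<\cdots$ tending to infinity.
\end{lemma}

\begin{proof}
By (\ref{jac}), $\gamma_j:=b_j-\beta_j-\beta_{j+1}=aj+O(1)$. For finitely supported $\xi$,
\begin{equation}\label{form}
\langle J\xi,\xi\rangle=\sum_j\beta_{j+1}(\xi_{j+1}-\xi_j)^2+\sum_j\gamma_j\xi_j^2 ,
\end{equation}
so $J\ge\min_j\gamma_j$. Let $\chi<\min_j\gamma_j$. The recurrence $J\xi=\chi\xi$ reads
$$
\beta_{j+1}(\xi_{j+1}-\xi_j)=\beta_j(\xi_j-\xi_{j-1})+(\gamma_j-\chi)\xi_j,
$$
so its solution with $\xi_0=1$ is increasing and does not lie in $\ell^2$. This proves essential self-adjointness. Since $\gamma_j\to\infty$, (\ref{form}) shows that the resolvent is compact. An eigenvector is determined by its initial entry, so the eigenvalues are simple.
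\end{proof}

Let $\xi^{(k)}$ be the unit eigenvector for $\chi_k$ with $\xi^{(k)}_0>0$, and set $\omega_k=(\xi_0^{(k)})^2$. The numbers $\chi_k$ and $\omega_k$ are thus read off from the partial fraction expansion of an explicit continued fraction:
\begin{equation}\label{cf}
\cfrac{1}{b_0-\chi-\cfrac{\beta_1^2}{b_1-\chi-\cfrac{\beta_2^2}{b_2-\chi-\cdots}}}
=\sum_{k=0}^\infty\frac{\omega_k}{\chi_k-\chi},\qquad\chi\notin\mathbb R.
\end{equation}

\subsection{Hypergeometric kernels and some of their properties}

Let $\mathcal K$ be the integral operator on $L^2(w)=L^2((0,\infty),w(t)\dd t)$ with kernel
$$
K(s,t)=\sum_{j=0}^\infty e_j(s)e_j(t)=\frac{{}_2F_1\big(p,q;c;u(s)u(t)\big)}{(1+s)^p(1+t)^p}.
$$
The coefficients of this series grow at most polynomially in $j$, so $K(t,t)$ grows at most polynomially in $t$. Hence $\cA\xi=\sum_j\xi_je_j$ defines a Hilbert--Schmidt operator $\cA:\ell^2\to L^2(w)$. It is injective, by the uniqueness of power series, and it has dense range, by Weierstrass' theorem in the variable $u$. We have $\mathcal K=\cA\cA^*$, while $G=\cA^*\cA$ is the Gram matrix of the $e_j$.

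\begin{theorem}\label{diag}
The functions $f_k=f(\cdot\,;\chi_k)$, $k\ge0$, equal $\cA\xi^{(k)}/\xi^{(k)}_0$ and form an orthogonal basis of $L^2(w)$. Further, $\mathcal Kf_k=\lambda_kf_k$ and $G\xi^{(k)}=\lambda_k\xi^{(k)}$, where
\begin{equation}\label{lam}
\lambda_k=\int_0^\infty(1+t)^{-p}f_k(t)w(t)\dd t .
\end{equation}
Moreover, $\lambda_0>\lambda_1>\cdots>0$, and all entries of $\xi^{(0)}$ are positive.
\end{theorem}

\begin{proof}
Since $t(1+t)w(t)$ vanishes at $0$ and decays exponentially, integration by parts gives $\langle\cD e_i,e_j\rangle=\langle e_i,\cD e_j\rangle$. By Lemma \ref{three}, this says that $JG=GJ$ entrywise. Hence $G$ maps finitely supported sequences into the maximal domain of $J$, and by Lemma \ref{Jlemma} it commutes with the self-adjoint closure of $J$. As $\chi_k$ is simple, $G\xi^{(k)}=\lambda_k\xi^{(k)}$ for some $\lambda_k$, which is positive because $\cA$ is injective.

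The functions $\cA\xi^{(k)}$ therefore form an orthogonal basis of eigenfunctions of $\mathcal K$. Apart from the factor $(1+t)^{-p}$, each is a power series converging for $|u|<1$, so Lemma \ref{three} may be applied term by term. This gives $\cD\cA\xi^{(k)}=\chi_k\cA\xi^{(k)}$, whence $\cA\xi^{(k)}=\xi_0^{(k)}f_k$. Formula (\ref{lam}) is the initial row of $G\xi^{(k)}=\lambda_k\xi^{(k)}$.

To order the eigenvalues we use exterior powers, as in the theory of total positivity \cite{Karlin}. Index the standard basis of $\bigwedge^m\ell^2$ by tuples $j_1<\dots<j_m$. The entries of $\bigwedge^mG$ are
$$
\int_{t_1<\dots<t_m}\det\big(e_{i_l}(t_{l'})\big)\det\big(e_{j_l}(t_{l'})\big)\prod_{l=1}^mw(t_l)\dd t_l ,
$$
and these are positive because generalized Vandermonde determinants are positive. By the Perron--Frobenius theorem, the largest eigenvalue of $\bigwedge^mG$ is simple and has an eigenvector with positive entries.

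Next, let $J^{(m)}$ be the operator on $\bigwedge^m\ell^2$ obtained by applying $J$ to each factor in turn and adding. Its smallest eigenvalue, $\chi_0+\dots+\chi_{m-1}$, is simple, with eigenvector $\Xi=\xi^{(0)}\wedge\dots\wedge\xi^{(m-1)}$. Changing one index by $\pm1$ either annihilates a basis vector or preserves the order of the indices, so the off-diagonal entries of $J^{(m)}$ are nonpositive. Replacing a vector by its entrywise absolute value therefore does not increase the quadratic form of $J^{(m)}$. This holds first for finitely supported vectors, which form a core, and then by closure. Hence $\Xi=\pm|\Xi|$.

Thus $\Xi$ is an eigenvector of $\bigwedge^mG$ that is not orthogonal to the Perron vector, so it is a multiple of that vector. Consequently $\lambda_0\cdots\lambda_{m-2}\lambda_{m-1}>\lambda_0\cdots\lambda_{m-2}\lambda_m$ for all $m\ge1$. The case $m=1$ also gives the positivity of $\xi^{(0)}$.
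\end{proof}

The next result expresses $\lambda_k$ through a connection coefficient between the singular points $0$ and $-1$. For $k\ge1$, let $\theta_k$ be the positive solution of
\begin{equation}\label{theta}
\theta_k\log\frac{16\,\theta_k}{ea}=\pi k .
\end{equation}

\begin{theorem}\label{conn}
Suppose that $p\ge c$, and set $\kappa=(p+q-c)/2$. Let $\tilde f_k$ be the function $f(\cdot\,;\chi_k)$ formed with the parameters $(p,c,q)$, and let $\ell(t)=\int_0^1s^{c-1}(1+s+t)^{-p}\dd s$. Then
\begin{equation}\label{connf}
\lambda_k=\lim_{t\downarrow-1}\ell(t)/\tilde f_k(t),
\end{equation}
and, as $k\to\infty$,
\begin{equation}\label{asym}
\lambda_k=\frac{2\pi e^{a/2}\,\Gamma(c)}{\Gamma(p)\Gamma(q)}\,\theta_k^{2\kappa-1}e^{-\pi\theta_k}\big(1+O(1/\log k)\big).
\end{equation}
\end{theorem}

\begin{proof}
A tilde will mark objects formed with $(p,c,q)$. Since $\tilde J=J$, we have $\tilde f_k=\sum_j\xi_j^{(k)}\tilde e_j/\xi_0^{(k)}$. By the binomial series, $\sum_j\tilde e_j(t)e_j(s)=(1+s+t)^{-p}$. Multiplying the $j$th row of $G\xi^{(k)}=\lambda_k\xi^{(k)}$ by $\tilde e_j(t)$ and summing, we obtain
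$$
\lambda_k\tilde f_k(t)=\int_0^\infty(1+s+t)^{-p}f_k(s)w(s)\dd s
$$
for $t\ge0$, and then for $t>-1$ by analytic continuation. The function $f_kw$ is integrable and is asymptotic to $s^{c-1}$ at $0$. Also $\ell(t)\to\infty$ as $t\downarrow-1$, because $p\ge c$. This proves (\ref{connf}).

We next estimate $\lambda_k$ in terms of $\chi_k$. With $w_0=|t|^{c-1}(1+t)^{p-q}$, direct calculation gives
\begin{equation}\label{gauge}
e^{-at/2}\,\cD(e^{at/2}g)=-w_0^{-1}\big(t(1+t)w_0g'\big)'+Vg,
\end{equation}
where $V$ is a quadratic polynomial with leading coefficient $a^2/4$. Hence $g=e^{-at/2}\tilde f_k$ satisfies on $(-1,0]$ the Volterra equation
$$
g(t)=1+\int_t^0\frac{1}{|s|(1+s)\tilde w_0(s)}\int_s^0\big(\chi_k-\tilde V(y)\big)\tilde w_0(y)g(y)\dd y\dd s .
$$
If $\chi_k-\tilde V$ is replaced by a constant $\kappa^2+\tau^2$, the solution is
$$
F_\tau(t)={}_2F_1(\kappa+\mi\tau,\kappa-\mi\tau;q;-t).
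$$
Let $C=\max_{[-1,0]}|\tilde V|$ and $\tau_\pm=(\chi_k\pm C-\kappa^2)^{1/2}$. For large $k$ the kernels are positive, and comparison of the Neumann series gives $F_{\tau_-}\le g\le F_{\tau_+}$. As $t\downarrow-1$, the function $\ell(t)$ is asymptotic to $-\log(1+t)$ if $p=c$, and to $(1+t)^{c-p}\Gamma(c)\Gamma(p-c)/\Gamma(p)$ if $p>c$. In both cases, \cite[(15.4.21), (15.4.23)]{NIST} yields
$$
\lim_{t\downarrow-1}\frac{\ell(t)}{F_\tau(t)}=\frac{\Gamma(c)\,|\Gamma(\kappa+\mi\tau)|^2}{\Gamma(p)\Gamma(q)}.
$$
By (\ref{connf}) and Stirling's formula, (\ref{asym}) therefore holds with $\chi_k^{1/2}$ in place of $\theta_k$, and with relative error $O(\chi_k^{-1/2})$. It remains to show that $\chi_k^{1/2}=\theta_k+O(1/\log k)$.

By Theorem \ref{diag}, the $\chi_k$ are the eigenvalues of a self-adjoint restriction of the maximal operator defined by $\cD$. In (\ref{gauge}), set $t=\sinh^2(\zeta/2)$ and multiply $g$ by
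$$
m(\zeta)=\sinh^{c-1/2}(\zeta/2)\cosh^{p-q+1/2}(\zeta/2).
$$
The operator becomes $-\mathrm{d}^2/\mathrm{d}\zeta^2+m''/m+V$ on $L^2(0,\infty)$. Up to a bounded function, its potential equals $((c-1)^2-\frac14)\zeta^{-2}$ on $(0,\zeta_0)$ and $Q(\zeta)=(\frac18ae^\zeta+C_0)^2$ on $(\zeta_0,\infty)$. Here $C_0$ is a constant, and we choose $\zeta_0$ so that $\frac18ae^{\zeta_0}+C_0>0$.

Discarding the bounded function moves each eigenvalue by $O(1)$. Imposing the Friedrichs condition at $0$ and a Dirichlet condition at $\zeta_0$ changes the counting function by $O(1)$. The interval $(0,\zeta_0)$ then contributes $\tau\zeta_0/\pi+O(1)$ eigenvalues below $\tau^2$, by the asymptotics of the zeros of Bessel functions. For an increasing, convex, unbounded potential $Q$ on a half-line, the number of eigenvalues below $\tau^2$ is $\pi^{-1}\int(\tau^2-Q)_+^{1/2}\dd\zeta+O(1)$; see Hartman \cite{Hartman} and Titchmarsh \cite[Chapter VII]{Titch}. Taking $Q^{1/2}$ as the variable of integration, and using $\int_0^1(1-\sqrt{1-y^2})\,y^{-1}\dd y=1-\log2$, we find that
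$$
\tau\zeta_0+\int_{\zeta_0}^\infty(\tau^2-Q)_+^{1/2}\dd\zeta=\tau\log\frac{16\tau}{ea}+O(1).
$$
Thus $\chi_k^{1/2}$ satisfies (\ref{theta}) up to an error $O(1)$. The derivative of the left side of (\ref{theta}) is of exact order $\log k$, and (\ref{asym}) follows.
\end{proof}

\subsection{Spheroidal wave functions}\label{sph}

Let $\mu\ge0$ and $(p,q,c)=(1,\mu+1,\mu+1)$. Then
$$
K(s,t)=\frac1{1+s+t},\quad w=u^\mu e^{-at},\quad\beta_j=j(j+\mu),\quad b_j=j(2j+a+2\mu+2).
$$
Set $x=1+2t$. Direct substitution shows that $R_k(x)=w(t)^{1/2}f_k(t)$ solves the \emph{spheroidal equation of order $\mu$} \cite[(30.2.1)]{NIST},
\begin{equation}\label{spheq}
\big((x^2-1)R'\big)'+\Big(\Lambda-\frac{a^2}{16}(x^2-1)-\frac{\mu^2}{x^2-1}\Big)R=0,
\end{equation}
with $\Lambda=\Lambda_k:=\chi_k+(\mu+1)(1+a/2)$. For $\mu\ge1$ both endpoints of $(1,\infty)$ are of limit-point type, so the $\Lambda_k$ are precisely the values of $\Lambda$ for which (\ref{spheq}) has a nonzero solution in $L^2(1,\infty)$. The same substitution shows that $\mathcal K$ is unitarily equivalent to $e^{a/2}\cC_{a/4}$, where $\cC_r$ is the operator on $L^2(1,\infty)$ with kernel
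\begin{equation}\label{C}
C(x,y)=\frac{E(x)E(y)}{x+y},\qquad E(x)=\Big(\frac{x-1}{x+1}\Big)^{\mu/2}e^{-rx}.
\end{equation}

Equation (\ref{spheq}) is invariant under $x\mapsto-x$. Hence analytic continuation in $|x|>1$ defines a linear map $(TR)(x)=R(e^{\mi\pi}x)$ of its two-dimensional solution space. Wronskians of solutions are multiples of $(x^2-1)^{-1}$, so $\det T=-1$. The eigenvalues of $T$ therefore have the form $e^{\mi\pi\nu}$ and $-e^{-\mi\pi\nu}$, and $\nu$ is the \emph{characteristic exponent} of the equation. For $\Lambda=\Lambda_k$ we write $\nu=-\frac12+\mi\tau_k$, so that $\operatorname{tr}T=-2\mi\cosh\pi\tau_k$.

\begin{theorem}\label{closed}
For $(p,q,c)=(1,\mu+1,\mu+1)$ and all $k\ge0$,
\begin{equation}\label{sech}
\lambda_k=\frac{\pi e^{a/2}}{\cosh\pi\tau_k}.
\end{equation}
For $(p,q,c)=(2,2,1)$ we have $\lambda_k=\pi e^{a/2}\Lambda_k/\cosh\pi\tau_k$, where $\Lambda_k$ and $\tau_k$ belong to the order $\mu=1$.
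\end{theorem}

\begin{proof}
With $r=a/4$, the eigenvalue equation reads
\begin{equation}\label{cauchy}
\lambda_kR_k(x)=e^{a/2}E(x)\int_1^\infty\frac{E(y)R_k(y)}{x+y}\dd y .
\end{equation}
The function $E$ is single-valued and analytic off $[-1,1]$, and $E(x)E(-x)=1$. Thus (\ref{cauchy}) continues $R_k$ to $\mathbb C\setminus(-\infty,1]$, and the Plemelj formula gives, for $x>1$,
$$
\lambda_k\big[R_k(e^{\mi\pi}x)-R_k(e^{-\mi\pi}x)\big]=-2\pi\mi\,e^{a/2}E(-x)E(x)R_k(x).
$$
That is, $\lambda_k(T-T^{-1})R_k=-2\pi\mi\,e^{a/2}R_k$. Since $\det T=-1$, the Cayley--Hamilton theorem gives $T-T^{-1}=(\operatorname{tr}T)I$, and (\ref{sech}) follows.

Now let $e_j$, $\cD$, $J$, and $G$ belong to $(1,2,2)$, and set $g_j=te_j=u^{j+1}$. The functions attached to $(2,2,1)$ are $(j+1)(1+t)^{-2}u^j=g_j'$. One checks that
$$
-t(1+t)(g_j''-ag_j')=t\,(\cD+a+2)e_j .
$$
Integrating by parts, we obtain $\int_0^\infty g_i'g_j'e^{-at}\dd t=\langle(\cD+a+2)e_i,e_j\rangle$. The Gram matrix for $(2,2,1)$ is therefore $(J+a+2)G$. Since $\chi_k+a+2=\Lambda_k$, the second assertion follows from the first.
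\end{proof}

\section{Goodness-of-Fit Tests Based on the Laplace Transform}\label{sec3}

\subsection{The test statistics and their limiting null distributions}

Let $X_1,\dots,X_n$ be independent and identically distributed positive random variables. The null hypothesis $H_0$ is that their distribution is gamma, with given shape parameter $\alpha>0$ and unspecified rate. Set $Y_i=\alpha X_i/\overline X_n$ and $\psi_n(t)=n^{-1}\sum_ie^{-tY_i}$, and define
\begin{align*}
H_n&=n\int_0^\infty\big[\psi_n(t)-(1+t)^{-\alpha}\big]^2\,t^{\alpha-1}e^{-at}\dd t,\\
B_n&=n\int_0^\infty\big[(1+t)\psi_n'(t)+\alpha\psi_n(t)\big]^2(1+t)^{\alpha-1}e^{-at}\dd t .
\end{align*}
For $\alpha=1$ these are (\ref{He}) and (\ref{BH}). The differential expression in $B_n$ was used, with other weights, by Henze, Meintanis, and Ebner \cite{HME}. Both statistics are scale-invariant, so under $H_0$ we may assume that $X_i\sim P_0$. The following limit theorem is of a familiar kind, and for $\alpha=1$ it is a restatement of results in \cite{BH,Henze}.

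\begin{proposition}\label{limit}
Under $H_0$,
\begin{align*}
H_n&\xrightarrow{\ d\ }H=\Big\|\sum_{j\ge2}N_je_j\Big\|^2_{L^2(w)},&(p,q,c)&=(\alpha,\alpha,\alpha),\\
B_n&\xrightarrow{\ d\ }B=\alpha\Big\|\sum_{j\ge1}N_{j+1}e_j\Big\|^2_{L^2(w)},&(p,q,c)&=(\alpha+1,2,1).
\end{align*}
\end{proposition}

\begin{proof}
Each statistic is the squared $L^2(w)$-norm of $Z_n=n^{-1/2}\sum_i\Phi(\cdot,\hat\vartheta X_i)$, where $\hat\vartheta=\alpha/\overline X_n$. Here $\Phi(t,x)$ equals $e^{-tx}-(1+t)^{-\alpha}$ for $H_n$, and $(\alpha-(1+t)x)e^{-tx}$ for $B_n$. By (\ref{gen}) and its derivative in $t$,
\begin{equation}\label{Phi}
\Phi(t,x)=\sum_{j\ge1}e_j(t)\cL_j(x)\quad\text{and}\quad\Phi(t,x)=\alpha^{1/2}\sum_{j\ge0}e_j(t)\cL_{j+1}(x),
\end{equation}
respectively. For $\frac12\le\vartheta\le2$, the first two $\vartheta$-derivatives of $\Phi(t,\vartheta x)$ are bounded by a polynomial in $(t,x)$. The derivative of $\mathbb E\,\Phi(t,\vartheta X_1)$ at $\vartheta=1$ is $\mathbb E[(X_1-\alpha)\Phi(t,X_1)]$. Moreover, $\cL_1(x)=\alpha^{-1/2}(\alpha-x)$ and
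$$
n^{1/2}(\hat\vartheta-1)=(n\alpha)^{-1/2}\sum_i\cL_1(X_i)+o_p(1).
$$
By Taylor's formula and the Law of Large Numbers in $L^2(w)$,
\begin{equation}\label{lin}
Z_n=n^{-1/2}\sum_{i=1}^n\Big[\Phi(\cdot,X_i)-\cL_1(X_i)\,\mathbb E\big(\cL_1(X_1)\Phi(\cdot,X_1)\big)\Big]+o_p(1).
\end{equation}
The summand is (\ref{Phi}) with the term in $\cL_1$ deleted. The Central Limit Theorem in $L^2(w)$ completes the proof.
\end{proof}

\subsection{Eigenvalues and eigenfunctions of the covariance operators}

Each of $H$ and $B$ is distributed as $\sum_{k\ge1}\delta_kN_k^2$, where $\delta_1\ge\delta_2\ge\cdots$ are the eigenvalues of the corresponding covariance operator. We can now state the main result. Recall that $\chi_k$ and $\omega_k$ are given by (\ref{cf}), and $\lambda_k$ by (\ref{lam}) or (\ref{connf}).

\begin{theorem}\label{main}
Let $a>0$.

\noindent{\rm(i)} For Henze's statistic (\ref{He}), the eigenvalues are simple and are given by
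$$
\delta_{k+1}=\frac{\pi e^{a/2}}{\cosh\pi\tau_k},\qquad k\ge0,
$$
with eigenfunctions $e^{at/2}R_k(1+2t)$ in $L^2(e^{-at}\dd t)$. Here $\tau_k$ and $R_k$ belong to the spheroidal equation (\ref{spheq}) of order $\mu=4$.

\noindent{\rm(ii)} For $B_n$ with any $\alpha>0$, take $(p,q,c)=(\alpha+1,2,1)$. The eigenvalues are simple, and $\delta_k$ is the unique root in $(\alpha\lambda_k,\alpha\lambda_{k-1})$ of
\begin{equation}\label{secular}
\sum_{j=0}^\infty\frac{\omega_j}{\alpha\lambda_j-\delta}=0 .
\end{equation}
The corresponding eigenfunction is $\sum_j\omega_jf_j/(\alpha\lambda_j-\delta_k)$. For the Baringhaus--Henze statistic (\ref{BH}), $\lambda_j=\pi e^{a/2}\Lambda_j/\cosh\pi\tau_j$ with $\mu=1$.

\noindent{\rm(iii)} For $H_n$ with any $\alpha>0$, take $(p,q,c)=(\alpha,\alpha,\alpha)$. The numbers $1/\delta_k$ are the zeros, counted with multiplicity, of the entire function (\ref{D2}) with $x_k=-\chi_k/\beta_1$. Moreover, $\lambda_{k-1}\ge\delta_k\ge\lambda_{k+1}$.
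\end{theorem}

\begin{proof}
(i) For $\alpha=1$, Proposition \ref{limit} gives
\begin{equation}\label{shift}
H=\int_0^\infty\Big[\sum_{j\ge0}N_{j+2}\frac{u^j}{1+t}\Big]^2u^4e^{-at}\dd t .
\end{equation}
This is the complete series, with no terms deleted, for the parameters $(1,5,5)$. Multiplication by $u^2$ therefore carries the corresponding operator $\mathcal K$ unitarily onto the covariance operator, and Theorems \ref{diag} and \ref{closed} apply.

(ii) Let $\iota_0,\iota_1$ be the first two coordinate vectors of $\ell^2$. The covariance operator is $\alpha\cA(I-\Pi_1)\cA^*$, whose nonzero eigenvalues are those of $\alpha G_1$. Since the $\lambda_j$ are distinct and the $\omega_j$ are positive, (\ref{D1}) does not vanish at any $z=1/\lambda_j$. Hence the eigenvalues are the positive roots of (\ref{secular}). Between consecutive poles, the left side of (\ref{secular}) increases from $-\infty$ to $\infty$ with positive derivative; for $\delta>\alpha\lambda_0$ it is negative. This locates the roots and shows that they are simple. At a root, the vector $(\alpha G-\delta)^{-1}\iota_0$ is orthogonal to $\iota_0$, and hence is an eigenvector of $\alpha G_1$. Applying $\cA$ gives the stated eigenfunction. The last assertion is contained in Theorem \ref{closed}.

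(iii) Here the eigenvalues are the nonzero eigenvalues of $G_2$. The initial row of $J\xi^{(k)}=\chi_k\xi^{(k)}$ gives $\xi_1^{(k)}=-\chi_k\xi_0^{(k)}/\beta_1$, so Lemma \ref{detlemma} applies. The inequalities follow from the min-max principle.
\end{proof}

\begin{theorem}\label{decay}
Let $\alpha,a>0$, and let $\theta_k$ be defined by (\ref{theta}). As $k\to\infty$,
$$
\delta_k=\frac{2\pi e^{a/2}}{\Gamma(\alpha)}\,\theta_k^{\alpha\mp1}e^{-\pi\theta_k}\big(1+O(1/\log k)\big),
$$
where the exponent is $\alpha-1$ for $H_n$ and $\alpha+1$ for $B_n$.
\end{theorem}

\begin{proof}
Both parameter triples satisfy $p\ge c$, so (\ref{asym}) holds. Since $\theta_{k+1}-\theta_k=O(1/\log k)$, the result follows from the interlacing inequalities in Theorem \ref{main}(ii) and (iii).
\end{proof}

In particular, $\log\delta_k\sim-\pi^2k/\log k$, and the number of eigenvalues exceeding $\epsilon$ is asymptotic to $\pi^{-2}\log(1/\epsilon)\log\log(1/\epsilon)$ as $\epsilon\to0$. By contrast, the eigenvalues of the Hankel transform test decay geometrically \cite{HR}.

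\subsection{A Painlev\'e representation of the limiting distribution}

For Henze's statistic, the limit law can be found without calculating any eigenvalue.

\begin{theorem}\label{painleve}
Let $\alpha=1$, $\mu=4$, $s>0$, and $z=2se^{a/2}$. Then
$$
\mathbb E\,e^{-sH}=\exp\Big(\frac12\int_{a/4}^\infty v(r)\dd r\Big),
$$
where $v$ is the unique solution on $(0,\infty)$ of
\begin{equation}\label{veq}
v''+\frac2r\,v'-4\Big(1+\frac\mu r\Big)v=6\int_r^\infty v'(\rho)^2\dd\rho-\frac2r\,v^2
\end{equation}
such that $v(r)\sim-\frac{3}{64}z\,r^{-5}e^{-2r}$ and $v'(r)=O(e^{-2r})$ as $r\to\infty$. As a function of $y=r^2/4$, the quantity $\sigma=\frac12r(v-\mu)-\frac18r^2+\frac1{16}$ satisfies
\begin{equation}\label{sigma}
(y\sigma'')^2+(4\sigma'^2-1)(y\sigma'-\sigma)+\big(\mu^2-\tfrac14\big)\sigma'-\tfrac12\big(\mu^2+\tfrac14\big)=0 .
\end{equation}
This is Okamoto's $\sigma$-form \cite{Oka} of the Painlev\'e equation $\mathrm{III}'$, with parameters $(\mu+\frac12,\mu-\frac12)=(\frac92,\frac72)$.
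\end{theorem}

The proof combines the Korteweg--de Vries structure of the kernel (\ref{C}), as in \cite{TW}, with an integration-by-parts identity of the type used in \cite{ASM}.

\begin{proof}
Keep $z$ fixed, and write $\cC=\cC_r$. Primes denote $r$-derivatives, and $x$ also denotes multiplication by $x$. Define
$$
v=\big(\log\det(I+z\cC)\big)',\qquad\phi=(I+z\cC)^{-1}E,\qquad M_m=\int_1^\infty x^mU(x,x)\dd x,
$$
where $U(x,y)$ is the kernel of $z\cC(I+z\cC)^{-1}$. By Theorem \ref{main}(i) and Section \ref{sph}, $\mathbb Ee^{-sH}=\det(I+z\cC_{a/4})^{-1/2}$, which is the stated formula.

The functions $\phi(x)/E(x)$ and $U(x,y)/(E(x)E(y))$ are bounded, together with their $r$-derivatives, when $r$ is bounded away from $0$. This justifies the differentiations under the integral sign below. It also shows that $v$, the $M_m$, and their derivatives are $O(e^{-2r})$.

\emph{Step 1: Differentiation in $r$.} We have $E'=-xE$ and $\cC'=-E\otimes E=-(x\cC+\cC x)$. Hence
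\begin{equation}\label{basic}
v=-z\langle E,\phi\rangle=-2M_1,\qquad M_m'=-z\int_1^\infty x^m\phi^2\dd x .
\end{equation}
In particular, $v\sim-z\|E\|^2\sim-z\,2^{-\mu}\Gamma(\mu+1)(2r)^{-\mu-1}e^{-2r}$, as claimed. Differentiating $(I+z\cC)\phi=E$ twice, we obtain
\begin{align*}
(I+z\cC)\phi'&=-xE-vE,\\
(I+z\cC)\phi''&=x^2E+vxE+\big(z\langle E,\phi'\rangle-v'\big)E .
\end{align*}
The operator $\cC x^2-x^2\cC$ has kernel $(y-x)E(x)E(y)$, so
$$
(I+z\cC)x^2\phi=x^2E+vxE+z\langle xE,\phi\rangle E .
$$
By (\ref{basic}), $v'=z\langle xE,\phi\rangle-z\langle E,\phi'\rangle$. Pairing the equation for $\phi'$ with $z\phi$ gives $z\langle E,\phi'\rangle=v^2-z\langle xE,\phi\rangle$. It follows that
\begin{equation}\label{schr}
\phi''=(x^2-2v')\phi,\qquad 2z\langle xE,\phi\rangle=v'+v^2 .
\end{equation}
The first of these equations implies $(\phi^2)'''=4(x^2-2v')(\phi^2)'-4v''\phi^2$. Multiplying by $-zx$, integrating over $x$, and using (\ref{basic}), we get $8M_3''=-v''''-12v'v''$. Therefore
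\begin{equation}\label{M3}
8M_3=-v''+6\int_r^\infty v'(\rho)^2\dd\rho .
\end{equation}

\emph{Step 2: Integration by parts in $x$.} Let $\mathcal V=(x^3-x)\partial_x+\frac12(3x^2-1)$, and let
$$
\eta(x)=(x^3-x)\,\partial_x\log E=(\mu+r)x-rx^3 .
$$
Direct calculation gives
\begin{equation}\label{vir}
(\mathcal V_x+\mathcal V_y)C(x,y)=\big(\eta(x)+\eta(y)\big)C(x,y)+\tfrac12(x+y)E(x)E(y).
\end{equation}
Let $R$ be a real unit eigenfunction of $\cC$, with eigenvalue $\lambda$. As in (\ref{cauchy}), $R/E$ is bounded with bounded derivative. Since $x^3-x$ vanishes at $1$, the operator $\mathcal V$ is skew-symmetric on such functions. Hence the integral of the left side of (\ref{vir}) against $R(x)R(y)$ is $-2\lambda\langle R,\mathcal VR\rangle=0$, and so
$$
2\lambda\langle\eta R,R\rangle+\langle xE,R\rangle\langle E,R\rangle=0 .
$$
Multiplying by $z/(1+z\lambda)$ and summing over an eigenbasis, we obtain
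$$
2(\mu+r)M_1-2rM_3+z\langle xE,\phi\rangle=0 .
$$
Substitution of (\ref{basic})--(\ref{M3}) yields (\ref{veq}).

\emph{Step 3: The $\sigma$-form.} The derivative of (\ref{veq}) is
\begin{equation}\label{third}
v'''+6v'^2+2\big((v'+v^2-2\mu v)/r\big)'-4v'=0 .
\end{equation}
In terms of $\sigma$, with primes now denoting $y$-derivatives, this becomes
$$
y^2\sigma'''+y\sigma''+6y\sigma'^2-4\sigma\sigma'-\tfrac12y+\tfrac12\big(\mu^2-\tfrac14\big)=0 .
$$
Multiplied by $2\sigma''$, the left side is the derivative of the left side of (\ref{sigma}), which is therefore constant. That expression vanishes identically when $v$ is replaced by $0$. As $v$ and its derivatives decay exponentially, the constant is $0$.

\emph{Step 4: Uniqueness.} Let $\Delta$ be the difference of two solutions with the stated behavior, and set $S(r)=\sup_{\rho\ge r}e^{2\rho}(|\Delta(\rho)|+|\Delta'(\rho)|)$. At $\rho\ge r\ge1$, the right sides of (\ref{veq}) differ by $O(e^{-4\rho}S(r))$. The homogeneous linear equation has solutions asymptotic to $r^{\pm\mu-1}e^{\pm2r}$, and $\Delta$ is of smaller order than both. Variation of constants from infinity therefore gives $S(r)=O(e^{-2r}S(r))$. Thus $\Delta=0$ for large $r$, and then for all $r$ by (\ref{third}).
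\end{proof}

\subsection{The choice of the weight function}

Suppose that $e^{-at}$ in (\ref{He}) is replaced by a positive, integrable, continuously differentiable weight $W(t)$. As in (\ref{shift}), the covariance operator is equivalent to the operator with kernel $1/(x+y)$ on $L^2((1,\infty),w)$, where now $w(x)=u^4W(t)$ and $x=1+2t$. Consider differential operators
$$
\mathcal M=A_2\partial^2+A_1\partial+A_0,\qquad A_2\not\equiv0,\qquad A_1=A_2'+A_2w'/w,
$$
the last condition expressing formal symmetry. We say that $\mathcal M$ \emph{commutes} with the kernel if $\mathcal M_x(x+y)^{-1}=\mathcal M_y(x+y)^{-1}$. This means that the two operators commute on smooth functions of compact support.

\begin{proposition}
A commuting operator exists if and only if
\begin{equation}\label{weights}
\frac{w'(x)}{w(x)}=\frac{c_2x^2+c_0}{a_4x^4+a_2x^2+a_0}
\end{equation}
for some constants $a_i,c_i$.
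\end{proposition}

\begin{proof}
Commutation means that
$$
2\big(A_2(x)-A_2(y)\big)-(x+y)\big(A_1(x)-A_1(y)\big)+(x+y)^2\big(A_0(x)-A_0(y)\big)=0 .
$$
Fix three distinct values $y_i$. At $\zeta=x+y_i$, the quadratic $2A_2(x)-\zeta A_1(x)+\zeta^2A_0(x)$ takes values that are polynomials in $x$ of degree at most $2$. By Lagrange interpolation, $A_0$, $A_1$, $A_2$ are polynomials of degrees at most $2$, $3$, $4$. The identity therefore holds for all real $x$ and $y$.

Setting $y=-x$ shows that $A_2$ is even. Differentiating in $x$ and then setting $y=-x$ shows that the odd part of $A_1$ is $A_2'$. Hence $A_2w'/w=A_1-A_2'$ is an even polynomial of degree at most $2$, which is (\ref{weights}). Conversely, if (\ref{weights}) holds, the identity is satisfied by taking $A_2$ to be the denominator and $A_0=2a_4x^2+c_2x$.
\end{proof}

For $W=t^b(1+t)^{b'}e^{-at}$, condition (\ref{weights}) holds exactly when $b+b'=0$. Thus Henze's weight is the only admissible member of this class that is finite and positive at $0$. Our method does not extend to the weight $(1+t)^2e^{-at}$ of Henze and Meintanis \cite{HM02}.

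\subsection{An interlacing property for the Hankel transform test}

Lemma \ref{detlemma} also settles two conjectures of Hadjicosta and Richards. In this subsection $\alpha\ge\frac12$, and $\delta_1\ge\delta_2\ge\cdots$ are the eigenvalues of the covariance operator $\mathcal S$ of their statistic.

Let $\varrho\in(0,1)$ solve $\varrho^{1/2}+\varrho^{-1/2}=\alpha+2$, and set $c_k=(\alpha)_k/k!$. Let $\bar k$ and $\varsigma^2$ be the mean and variance of the negative binomial distribution $\pi_k=(1-\varrho)^\alpha c_k\varrho^k$. We use the following results from \cite[Sections 3.3 and 3.4]{HR}.
\begin{itemize}
\item $\mathcal S=\mathcal S_0-g_0\otimes g_0-g_1\otimes g_1$, where $\mathcal S_0$ has the eigenvalues $\rho_k=\rho_0\varrho^k$, $k\ge0$.
\item In the eigenbasis of $\mathcal S_0$, the coefficients of $g_0$ are $(\rho_k\pi_k)^{1/2}$, and those of $g_1$ are $(\rho_k\pi_k)^{1/2}(\bar k-k)/\varsigma$.
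\item $\rho_{k-1}\ge\delta_k\ge\rho_{k+1}$ for $k\ge1$.
\end{itemize}
It is conjectured there that no $\delta_k$ equals any $\rho_l$, and that the two sequences interlace strictly. Non-coincidence was known for $\alpha=1,2$. The corresponding assertion for the BHEP tests fails for exceptional values of the smoothing parameter \cite{EEHOR}; the series $F_l$ below also appears in that paper.

\begin{theorem}
For all $\alpha\ge\frac12$ and $k\ge1$, \ $\rho_k>\delta_k>\rho_{k+1}$. In particular, $\mathcal S$ and $\mathcal S_0$ have no common eigenvalue.
\end{theorem}

\begin{proof}
The vectors with coefficients $\pi_k^{1/2}$ and $\pi_k^{1/2}(\bar k-k)/\varsigma$ are orthonormal. Taking them as $\iota_0$ and $\iota_1$, we have $\mathcal S=\mathcal S_0^{1/2}(I-\Pi_2)\mathcal S_0^{1/2}$. By (\ref{D2}), for $l\ge1$ the number $\det(I-\mathcal S/\rho_l)$ is a positive multiple of $(-1)^{l-1}F_l$, where
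$$
F_l=\sum_{k\ne l}\frac{c_k(k-l)^2}{1-\varrho^{l-k}}\ \ge\ \frac{c_{l-1}}{1-\varrho}\,(1-\Sigma),\qquad\Sigma=\sum_{i\ge1}\frac{c_{l+i}}{c_{l-1}}\,i^2\varrho^i .
$$
We claim that $\Sigma<1$. Note that $c_k/c_{k-1}=(\alpha+k-1)/k$. If $\frac12\le\alpha\le1$, these ratios are at most $1$ and $\varrho\le\frac14$, so $\Sigma\le\sum_ii^24^{-i}=20/27$.

If $\alpha>1$, then $c_{l+i}/c_{l-1}\le\alpha((\alpha+1)/2)^i$ and $\varrho<(\alpha+1)^{-2}$. With $x=1/(2\alpha+2)\le\frac14$, we have $\alpha x=\frac12-x\le\frac12(1-x)^2$, and so
$$
\Sigma\le\frac{\alpha x(1+x)}{(1-x)^3}\le\frac{1+x}{2(1-x)}\le\frac56 .
$$

Thus $F_l>0$. Hence $\rho_l$ is not an eigenvalue of $\mathcal S$, and the number of eigenvalues exceeding $\rho_l$ has the parity of $l-1$. By the weak interlacing, that number is $l-1$ or $l$. It is therefore $l-1$ for every $l\ge1$, which is the assertion.
\end{proof}

\section{Contiguous Alternatives}\label{sec4}

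We return to the Laplace transform tests. Suppose that the observations have distribution $(1+n^{-1/2}h_n)\dd P_0$, where $h_n\to h$ in $L^2(P_0)$. Inner products and norms of functions of $x$ are now those of $L^2(P_0)$.

For $\alpha=1$, define
$$
\varphi_k=\sum_{j\ge0}\xi_j^{(k)}\cL_{j+2},\qquad k\ge0,
$$
where the $\xi^{(k)}$ are the eigenvectors of the Jacobi matrix with $\beta_j=j(j+4)$ and $b_j=j(2j+a+10)$. These functions form an orthonormal basis of the orthogonal complement of $\{1,x\}$.

\begin{theorem}
Under these alternatives, Proposition \ref{limit} holds with $N_j$ replaced by $N_j+\langle h,\cL_j\rangle$. In particular, Henze's statistic satisfies
$$
H_n\xrightarrow{\ d\ }\pi e^{a/2}\sum_{k=0}^\infty\frac{\big(N_k+\langle h,\varphi_k\rangle\big)^2}{\cosh\pi\tau_k}.
$$
\end{theorem}

\begin{proof}
We have $n^{1/2}[(1+n^{-1/2}h_n)^{1/2}-1]\to h/2$ in $L^2(P_0)$. By Le Cam's second lemma, the log-likelihood ratio is $n^{-1/2}\sum_ih(X_i)-\frac12\|h\|^2+o_p(1)$ under $H_0$. The first assertion now follows from (\ref{lin}) and Le Cam's third lemma. For the second, (\ref{shift}) shows that the limit is the quadratic form of $G$, with parameters $(1,5,5)$, in the variables $N_{j+2}+\langle h,\cL_{j+2}\rangle$. Theorems \ref{diag} and \ref{closed} diagonalize this form.
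\end{proof}

\section{The Efficiency of Henze's Test}\label{sec5}

Let $\alpha=1$. As in \cite[Section 5]{HR}, consider alternatives $(1+\theta h_\theta)\dd P_0$, where $h_\theta$ is orthogonal to $1$ and $x$, and $h_\theta\to h\ne0$ in $L^2(P_0)$ as $\theta\to0$. Twice the Kullback--Leibler distance from such an alternative to the exponential distributions is asymptotic to $\theta^2\|h\|^2$. The \emph{local approximate Bahadur efficiency} $\mathrm{eff}_a(h)$ is the limit, as $\theta\to0$, of the ratio of the approximate Bahadur slope to this quantity.

\begin{theorem}
For Henze's test,
$$
\mathrm{eff}_a(h)=\sum_{k=0}^\infty\frac{\cosh\pi\tau_0}{\cosh\pi\tau_k}\cdot\frac{\langle h,\varphi_k\rangle^2}{\|h\|^2}.
$$
The efficiency equals $1$ if and only if $h$ is a multiple of $\varphi_0$. The Laguerre coefficients $\xi_j^{(0)}$ of $\varphi_0$ are all positive, and every ratio $\xi^{(0)}_{j+1}/\xi_j^{(0)}$ is strictly decreasing in $a$.
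\end{theorem}

\begin{proof}
By the Law of Large Numbers, dominated convergence, and (\ref{gen}), almost surely
$$
n^{-1}H_n\to\theta^2\int_0^\infty\Big[\int e^{-tx}h_\theta(x)\dd P_0(x)\Big]^2e^{-at}\dd t=\theta^2\sum_{k\ge0}\delta_{k+1}\langle h_\theta,\varphi_k\rangle^2 .
$$
By Zolotarev \cite{Zol}, $\log P(H>y)\sim-y/(2\delta_1)$ as $y\to\infty$. The approximate slope is therefore the above limit divided by $\delta_1$. Letting $\theta\to0$ gives the formula. The case of equality follows from $\delta_1>\delta_2$, and the positivity from Theorem \ref{diag}.

Now let $a<a^*$, and let $(\chi,\xi)$ and $(\chi^*,\xi^*)$ be the smallest eigenvalues and positive eigenvectors of the corresponding Jacobi matrices. These matrices differ by the diagonal matrix with entries $(a^*-a)j$. Summation by parts gives
$$
\beta_{j+1}\big(\xi^*_j\xi_{j+1}-\xi_j\xi^*_{j+1}\big)=\sum_{i=0}^j\big[\chi^*-\chi-(a^*-a)i\big]\xi_i\xi_i^* .
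$$
By (\ref{form}), the two matrices have the same form domain. Evaluating the difference of their forms at $(\xi,\xi^*)$ shows that the sum over all $i\ge0$ converges to $0$. The bracket is strictly decreasing in $i$, so every partial sum is positive. Hence $\xi_{j+1}/\xi_j>\xi^*_{j+1}/\xi^*_j$.
\end{proof}

Thus each value of $a$ singles out exactly one direction of local optimality, and increasing $a$ shifts that direction monotonically toward the Laguerre components of low degree.

\end{document}
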